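\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}[2]{D_{\rm KL}(#1\,\|\,#2)}

\title{\bf Matching by Musical Chairs:\\
A Simple Analysis of the Sparsified Hungarian Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $k$ known distributions produces $n$ observations, and the labels are
lost. Chewi, Yang, Ghosh, Parekh and Ramchandran showed that the Hungarian
algorithm finds the maximum likelihood labeling with high probability, even if
each observation is joined to only $d=\mathcal O(\log n)$ random copies of each
distribution. We give a short proof of this theorem from first principles, with
failure probability at most $kn^2 2^{-d}$. The required matching is built by a
classical eviction process, and the analysis is a single double-or-nothing
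argument. It needs no marriage theorem, no enumeration of vertex subsets, and no
coupon collector or Chernoff estimate. We also give direct proofs of the same
authors' two excess risk bounds.
\end{abstract}

\section{Introduction}

Consider $k$ known sources, each of which emits $n$ independent signals. We
receive all $kn$ signals in an unknown order, and would like to attribute each
one to its source. Computing the maximum likelihood estimator (MLE) is an
assignment problem: make $n$ copies of each source, and match signals to copies
so as to maximize the total log-likelihood. For fixed $k$, the Hungarian
algorithm does this in time $\mathcal O(n^3)$.

Chewi, Yang, Ghosh, Parekh and Ramchandran~\cite{chewi} proposed keeping only
$d=c\ln n$ random edges from each signal to the copies of each source, which
lowers the time to $\mathcal O(n^2\log n)$. Their main
theorem~\cite[Theorem~1]{chewi} says that, for a universal constant $c$, the
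output is still the exact MLE with high probability. The difficulty lies in
showing that a balanced bipartite graph, in which every left node chooses $d$
random neighbors, is likely to have a perfect matching.

We prove this by playing musical chairs. Guests take random seats, and whoever is
sitting there must get up and try another. If the game fails, some guest has been
evicted $d$ times while some seat has stayed empty. But each move is at least as
likely to fill a given empty seat as to evict a given guest. Each of the $n^2$
guest--seat pairs therefore contributes at most $2^{-d}$ to the probability of
failure. This yields the theorem of~\cite{chewi}, together with all the error
rates stated for it there.

Next, we revisit the two excess risk bounds of~\cite{chewi}, which were obtained
from empirical process theory. Both follow from comparing the excess risk with a
sum of independent random variables. This part is not used in the proof of the
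main theorem.

Let us compare our argument with the two established ways of finding perfect
matchings in random graphs. The first goes back to Erd\H{o}s and
R\'enyi~\cite{er} (see also~\cite[\S6.1]{fk}) and is the one taken
in~\cite{chewi}. In the shortest form we know, Hall's theorem turns the absence
of a perfect matching into $a$ left nodes and $b$ right nodes with $a+b=n+1$ and
no edge between them. A union bound over these exponentially many pairs of sets
gives $\sum_{a+b=n+1}\binom na\binom nb e^{-dab/n}$, which is estimated according
to whether $a$ or $b$ is smaller. Our proof has no such sum. It also constructs
the matching, so it neither quotes nor reproves Hall's theorem.

The second way is algorithmic, and it is the closest to ours. Angluin and
Valiant~\cite{av} used a random displacement process to find perfect matchings in
random graphs with $\mathcal O(n\log n)$ edges. The rule we use is the
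last-come-first-served insertion of Poblete and Munro~\cite{pm}. A related rule,
Robin Hood hashing~\cite{clm,celis}, is known to fill a table with probe
sequences of logarithmic length. The fact that an empty slot has never been tried
underlies the coupon collector analyses of stable marriage~\cite{wilson} and of
cuckoo hashing~\cite{km}. Thus neither the process nor the idea of avoiding
Hall's theorem is ours.

The usual analysis of such a process has several parts (see~\cite[\S5.6.2]{mu}
for the Hamilton cycle version). One first corrects for the bias caused by edges
already used. One then fixes a time horizon, shows by coupon collecting that the
process ends in time, and shows by a Chernoff bound that no node exhausts its
edges before then. Our contribution is to replace all of these steps with one
comparison between a guest and a seat. We have not found this analysis in the
literature.

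\subsection{Organization of the Paper}

Section~\ref{scn:setup} sets up the problem. The algorithm and the main theorem
are stated in Subsection~\ref{sscn:alg}, and the whole proof is in
Subsection~\ref{sscn:analysis}. The risk bounds are stated in
Subsection~\ref{sscn:risk} and proved in Subsection~\ref{sscn:proofs}.

\subsection{Notation}

We write $[m]:=\{1,\dots,m\}$ and $x_+:=\max\{x,0\}$. Relative entropy is denoted
by $D_{\rm KL}$, and $\|Y\|_{\psi_1}:=\inf\{s>0:\E e^{|Y|/s}\le2\}$.

\section{The Matching Problem}\label{scn:setup}

\subsection{Setting \& Notation}

Put $N:=kn$, and let $\Theta$ consist of the maps $\theta:[N]\to[k]$ that take
every value exactly $n$ times. The known distributions $P_1,\dots,P_k$ have
densities $p_1,\dots,p_k$ relative to one measure. We observe independent
$X_i\sim P_{\theta^*(i)}$, $i\in[N]$, where $\theta^*\in\Theta$ is unknown. An
MLE is any $\hat\theta\in\Theta$ that maximizes
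\[
  w(\theta):=\sum_{i=1}^N w_{i,\theta(i)},
  \qquad\text{where } w_{i,j}:=\ln p_j(X_i).
\]
In Section~\ref{scn:alg} the data are held fixed, and the weights $w_{i,j}$ may
be arbitrary.

\section{The Sparsified Hungarian Algorithm}\label{scn:alg}

\subsection{The Algorithm}\label{sscn:alg}

Fix an integer $1\le d\le n$. The graph $G^*$ of~\cite{chewi} has left nodes
$[N]$, and its right nodes form $k$ \emph{groups} of size $n$. Independently for
each $i\in[N]$ and $j\in[k]$, node $i$ is joined to a uniformly random
$d$-element subset of group $j$, by edges of weight $w_{i,j}$. The algorithm
computes a maximum weight perfect matching of $G^*$ and labels each observation
with the group of its partner.

On a bipartite graph $(V,E)$ that has a perfect matching, the Hungarian algorithm
finds one of maximum weight in time
$\mathcal O(|V||E|+|V|^2\log|V|)$~\cite{ft}. For $G^*$ this is
$\mathcal O(k^3n^2d+k^2n^2\log(kn))$. Correctness is the content of the main
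theorem.

\begin{thm}\label{thm:main}
With probability at least $1-kn^22^{-d}$, the graph $G^*$ has a perfect matching,
and every maximum weight perfect matching of $G^*$ yields a maximizer of $w$ over
$\Theta$.
\end{thm}

\subsection{Analysis of the Algorithm}\label{sscn:analysis}

We begin with the same reduction as~\cite{chewi}. Fix a maximizer $\hat\theta$
before the edges are drawn. Every perfect matching of $G^*$ yields an element of
$\Theta$ of the same weight, so it weighs at most $w(\hat\theta)$. This weight is
attained if, for every $j\in[k]$, the $n$ nodes of $\hat\theta^{-1}(j)$ can be
perfectly matched to group $j$. By a union bound over $j$,
Theorem~\ref{thm:main} follows from the next statement.

\begin{thm}\label{thm:pm}
Let $G$ be a bipartite graph with $n$ nodes on each side, in which the
neighborhoods of the left nodes are independent, uniformly random $d$-element
sets. Then $G$ has a perfect matching with probability at least $1-n^22^{-d}$.
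\end{thm}

\begin{proof}
Call the left nodes \emph{guests} and the right nodes \emph{seats}. Give each
guest an independent, uniformly random ordering of the seats, and take its first
$d$ seats as its neighbors in $G$.

Initially all guests stand. In each move, the lowest-numbered standing guest
takes the next seat in its ordering. The previous occupant, if any, is
\emph{evicted} and stands up. Stop as soon as everyone is seated or someone has
been evicted $d$ times. Each guest moves at most $d$ times, so there are at most
$nd$ moves, all along edges of $G$. If everyone ends up seated, we have a perfect
matching. Otherwise there are a guest $u$ and a seat $v$ such that, at the end,
\begin{equation}\label{eq:bad}
  u\text{ has been evicted $d$ times and $v$ is empty.}
\end{equation}

Fix $u$ and $v$. Start with a fortune $Z=1$, double it whenever $u$ is evicted,
and set it to $0$ for good when $v$ is taken. Consider a move made while $v$ is
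empty. Given all earlier moves, the mover's next seat is uniform among the seats
it has not yet tried. One of these is $v$, because a seat once taken stays
occupied, and at most one of them holds $u$. So the move is at least as likely to
lose the fortune as to double it, and otherwise leaves it unchanged.

Hence no move increases $\E Z$, and the final fortune satisfies $\E Z\le1$. On
the event~\eqref{eq:bad} it equals $2^d$, so this event has probability at most
$2^{-d}$. Now sum over the $n^2$ pairs $(u,v)$.
\end{proof}

To recover the statement in~\cite{chewi}, take $d=\lceil c\ln n\rceil$. (If this
exceeds $n$, keep all edges, and the algorithm cannot fail.) The failure
probability is at most
\[
  k\,n^{2-c\ln2},
\]
which tends to zero for every fixed $k$ already when $c=3$. For $c=10$ the bound
per group is at most $n^{-4.9}$, where~\cite{chewi} states $\mathcal O(n^{-2})$.
For $c=2(r+4)$ with $r\ge1$ the total is at most $kn^{-r-3}$, where~\cite{chewi}
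states $\mathcal O(n^{-r})$. We do not claim that these constants are optimal.

\section{Statistical Guarantees}

The risk used in~\cite{chewi} is $R(\theta):=-\frac1n\E\,w(\theta)$ for fixed
$\theta$, so the excess risk of the MLE is
\[
  \hat\delta:=R(\hat\theta)-R(\theta^*)
  =\frac1n\sum_{i=1}^N\KL{P_{\theta^*(i)}}{P_{\hat\theta(i)}}.
\]

\subsection{Excess Risk Bounds}\label{sscn:risk}

Take independent $\tilde X_j\sim P_j$ and put
$\zeta_{j,j'}:=\ln p_{j'}(\tilde X_j)-\ln p_j(\tilde X_j)$. We assume that these
variables are integrable, so that $\E\zeta_{j,j'}=-\KL{P_j}{P_{j'}}$ is finite.
With $W_j:=\max_{j'}|\zeta_{j,j'}-\E\zeta_{j,j'}|$, the parameters
of~\cite{chewi} that we need are
\[
  \sigma^2:=\sum_{j=1}^k\E W_j^2,
  \qquad
  \sigma_{\psi_1}:=\bigl\|\max_{j\in[k]}W_j\bigr\|_{\psi_1}.
\]

\begin{thm}\label{thm:risk}
$\E\hat\delta\le\sigma\sqrt k$.
\end{thm}

\begin{thm}\label{thm:sep}
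Assume that $\KL{P_j}{P_{j'}}\ge\eta^2>0$ whenever $j\ne j'$. Then
$\E\hat\delta\le\sigma^2/\eta^2$. Moreover, for each $t\ge0$, with probability at
least $1-e^{-t}$,
\[
  \hat\delta\le\frac{e\sigma^2}{\eta^2}
  +2\sigma_{\psi_1}\frac{(t+2)\ln(8n)}{n}.
\]
\end{thm}

Theorem~\ref{thm:risk} implies the bound $4\sigma\sqrt{k\ln k}$
of~\cite[Theorem~4]{chewi}, the case $k=1$ being trivial. Theorem~\ref{thm:sep}
implies~\cite[Theorem~5]{chewi} for $n\ge2$, which is the range covered by the
proof given there. Indeed, that statement allows failure probability $2e^{-t}$,
so we may assume $t\ge\ln2$, and then $(t+2)\ln(8n)\le16\,t\ln n$. The factor
$\log(kn)$ in its first term and its term in $\sqrt{t/n}$ are not needed.

\subsection{Proofs}\label{sscn:proofs}

\subsubsection{Proof of the General Bound}

For $i\in[N]$, let
\[
  V_i:=\max_{j\in[k]}\bigl|\ln p_j(X_i)-\ln p_{\theta^*(i)}(X_i)
        +\KL{P_{\theta^*(i)}}{P_j}\bigr|.
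\]
These variables are independent, and $V_i$ has the law of $W_{\theta^*(i)}$. Let
$I:=\{i:\hat\theta(i)\ne\theta^*(i)\}$. Since $w(\hat\theta)\ge w(\theta^*)$,
\begin{equation}\label{eq:basic}
  n\hat\delta\le n\hat\delta+w(\hat\theta)-w(\theta^*)\le\sum_{i\in I}V_i.
\end{equation}
Thus $\E\hat\delta\le\sum_j\E W_j\le\sigma\sqrt k$ by Cauchy--Schwarz. \qed

\subsubsection{Proof of the Bound under Separation}

We use the familiar device of offsetting the basic inequality by the excess risk
itself (see, e.g.,~\cite{lrs}). Separation gives $n\hat\delta\ge\eta^2|I|$.
Subtracting this from twice~\eqref{eq:basic}, we get
\[
  n\hat\delta\le\sum_{i\in I}(2V_i-\eta^2)\le S:=\sum_{i=1}^NY_i,
  \qquad Y_i:=(2V_i-\eta^2)_+.
\]
As $Y_i\le V_i^2/\eta^2$, we have $\E S\le n\sigma^2/\eta^2$. This proves the
bound in expectation.

For the tail bound, write $K:=\sigma_{\psi_1}$. The cases $K=0$ and $K=\infty$
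are trivial, so assume $0<K<\infty$ and set $b:=2K\ln(8n)$. For $y\ge b$,
Markov's inequality gives
$q:=\Pr(\max_jW_j>y/2)\le2e^{-y/(2K)}\le1/2$. Since the $W_j$ are independent,
\[
  \sum_{i=1}^N\Pr(Y_i>y)\le n\sum_{j=1}^k\Pr(W_j>y/2)
  \le-n\ln(1-q)\le2nq\le4ne^{-y/(2K)}.
\]
Using the independence of the $Y_i$ and $\ln x\le x-1$, and then splitting the
integral at $b$,
\begin{align*}
  \ln\E e^{S/b}
  &\le\sum_{i=1}^N\E\bigl(e^{Y_i/b}-1\bigr)
   =\frac1b\int_0^\infty e^{y/b}\sum_{i=1}^N\Pr(Y_i>y)\,dy\\
  &\le\frac{e\,\E S}{b}+\frac{4n}{b}\int_b^\infty e^{y/b-y/(2K)}\,dy
   =\frac{e\,\E S}{b}+\frac{e/2}{\ln(8n)-1}
   \le\frac{e\,\E S}{b}+2.
\end{align*}
By Markov's inequality, $S\le e\,\E S+b(t+2)$ with probability at least
$1-e^{-t}$. Dividing by $n$ completes the proof. \qed

\end{document}
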